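# The Number of Types in Multi Type Mean Field Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi type mean field reinforcement learning sorts a large population into types and lets a $Q$ function see only the mean action of each type. We ask when smoothness of the $Q$ function alone guarantees that a number of types independent of the population size $N$ is enough. Suppose that the joint influence of any $k$ agents is at most $B_k/N^k$, for a log-convex sequence $B_k$. We show that boundedly many types give every accuracy exactly when $\sum_k B_{k-1}/B_k=\infty$, the Denjoy–Carleman condition for quasi-analyticity. When the sum converges, high accuracy can require almost one type per agent. In the analytic case $B_k=k!L^k$, the optimal number of types for error $\epsilon$ is $\exp(\epsilon^{-2/\omega(L)+o(1)})$, where $\omega(L)$ is a harmonic measure in an explicit planar domain. For $L\le1$ the exponent is $2$, the value known for pairwise interactions. For $L>1$ it is strictly larger and grows like $e^{\pi L/2}$. An online rule that splits the types whenever the mean field prediction is wrong attains this exponent.

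## 1 Introduction

Mean field reinforcement learning scales to many agents by replacing their joint action with its average [17]. Ganapathi Subramanian, Poupart, Taylor and Hegde [8] adapted it to diverse populations by keeping one average for each of $M$ types. For a smooth, additively decomposable $Q$ function, they bound the error by the smoothness constant times the average distance between an action and the mean of its type. They also observe that one type per agent makes the approximation exact.

Their bound is small when the members of each type act alike. Over all joint actions, however, the average distance is of constant order unless nearly every agent has its own type. This raises a question. *If all we know about a $Q$ function is that it is smooth, must a few types describe it at every joint action, and how many are needed?*

Later work on heterogeneous populations takes the heterogeneity as an input. Yardim and He [18] bound the mean field error by the distance of a game from symmetry. Cont and Hu [4] bound it for any partition by the heterogeneity inside the groups, and then optimize the partition. Sun et al. [15] choose the number of types by balancing discretization error against class size.

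The closest results that assume no similarity between agents come from combinatorics. For pairwise interactions, the weak regularity lemma of Frieze and Kannan [7] gives $2^{O(\epsilon^{-2})}$ classes, and Conlon and Fox [3] showed that this bound is optimal. There are versions for polynomials of fixed degree [6, 7, 14]. Ayi, Pouradier Duteil and Poyato [1] obtain mean field limits with interactions of unbounded order, under summability conditions on the orders. For a general smooth $Q$ function, the expansion by order of interaction need not converge uniformly in $N$, so these results do not decide our question.

In this paper we answer it without assuming a decomposition, a symmetry or a graphon. Theorem 1 shows that the threshold for boundedly many types is quasi-analyticity. In particular, bounds on finitely many derivatives never suffice. Theorems 2 and 3 determine the exponent in the number of types for every radius of analyticity, including radii too small for a Taylor series at the centre to reach the joint actions. Theorem 4 shows that in a stochastic game the types can be found online and shared by all agents, even while the value estimates change.

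The upper bounds combine the energy increment argument of [7] with unique continuation in one variable. The loss of accuracy by a factor $e^{-\pi x/2}$ in the exponent, when a function is continued along a channel, is described by Trefethen [16]. Uniform radii of convergence also appear in approximation on Banach spaces [2]. Our analytic lower bound builds on the idea in [3] of adding many cuts and truncating the sum. Here the truncation is performed at a growing number of orders at once, on a function that is extremal for analytic continuation.

## 2 Background

**Stochastic Games**: There are $N$ agents, a finite state set $\mathcal S$, an action set $A$ with $D\ge2$ elements, rewards $r^j$, a transition kernel $P$ and a discount $\gamma\in[0,1)$. A value estimate $V^j$ gives agent $j$ the function
$$Q^j(s,\mathbf a)=r^j(s,\mathbf a)+\gamma\sum_{s'}P(s'|s,\mathbf a)V^j(s').$$
We regard $D$ as fixed, and logarithms are natural.

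**Multi Type Mean Fields**: We centre and rescale the one-hot encoding, and represent an action $a$ by
$$u(a)=\sqrt{D/(D-1)}\,(e_a-\mathbf 1/D).$$
These unit vectors sum to zero, and distinct ones have negative inner product. Let $E$ be their span and $\Delta$ their convex hull. A *joint action* is a vertex $x$ of $\Delta^N$. We give $E^N$ the inner product $\langle x,y\rangle=N^{-1}\sum_i x_i\cdot y_i$, so every joint action has $\|x\|=1$.

A *typing* is a map $\tau:[N]\to[M]$. Let $\Pi_\tau$ replace each $x_i$ by the mean over the type of $i$. This is an orthogonal projection, and knowing $\Pi_\tau x$ is the same as knowing the $M$ mean actions. To *split* $\tau$ by a joint action $x$ is to pass to the typing $i\mapsto(\tau(i),x_i)$. A split multiplies the number of types by at most $D$.

**Quasi-analytic Classes**: A *profile* is a positive sequence $B=(B_k)_{k\ge0}$ with $B_0=1$ and $B_k/B_{k-1}$ nondecreasing. It is *quasi-analytic* if $\sum_kB_{k-1}/B_k=\infty$. We use both halves of the Denjoy–Carleman theorem [10, Theorems 1.3.5 and 1.3.8].

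- **(DC1)** If $B$ is quasi-analytic, $g\in C^\infty[0,1]$ satisfies $|g^{(k)}|\le 2B_k$ for all $k$, and $g^{(k)}(0)=0$ for all $k\ge0$, then $g=0$.
- **(DC2)** If $B$ is not quasi-analytic, then for every $\beta>0$ there is a smooth $\varphi$ supported in $[1-\beta,1+\beta]$ with $\varphi(1)>0$ and $|\varphi^{(k)}|\le B_k$ for all $k$.

To obtain (DC2) in this form, recall that every summable sequence $a_0\ge a_1\ge\dots>0$ yields a smooth function of integral $1$, supported in $[0,\sum a_k]$, whose $k$th derivative is bounded by $2^k/(a_0\cdots a_k)$. Take $a_0$ small and $a_k=\min(a_0,2B_{k-1}/B_k)$. Then translate the function and multiply it by a small constant.

**Harmonic Measure**: For $L>1$ let
$$\Omega_L=\{z\in\mathbb C:\ \operatorname{dist}(z,[0,1])<1/L,\ \ |z|>1/L\}.$$
The boundary of this Jordan domain consists of the half circle $\Gamma_1=\{|z|=1/L,\ \operatorname{Re}z\ge0\}$ and an outer arc $\Gamma_0$. Let $h$ be the bounded harmonic function on $\Omega_L$ with boundary values $1$ on $\Gamma_1$ and $0$ on $\Gamma_0$. Define
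$$\omega(L)=h(1)\in(0,1)\quad\text{for }L>1,\qquad \omega(L)=1\quad\text{for }0<L\le1.$$
We use two classical facts about a bounded holomorphic function $g$ on $\Omega_L$.

- **Two constants theorem** [13, Theorem 4.3.7]. If $|g|\le C$ on $\Omega_L$ and $\limsup|g|\le C\delta$ at $\Gamma_1$, then $|g(1)|\le C\delta^{\omega(L)}$.
- **Cauchy's formula** [5, Theorem 10.4]. The Cauchy integral of the nontangential boundary values of $g$ equals $g$ in $\Omega_L$ and vanishes outside $\overline{\Omega_L}$.

## 3 Smooth Q Functions and Types

Until Section 3.3 we fix an agent, a state and an action of that agent, and write $f$ for its $Q$ value as a function of the actions of the population. As in [8], $f$ is also defined at mean actions. Let $\mathcal F_N(B)$ be the set of smooth $f:\Delta^N\to\mathbb R$ such that
$$|\partial_{i_1}\cdots\partial_{i_k}f(x)|\le B_kN^{-k}\qquad\text{for all }k\ge0,\ \ i_1,\dots,i_k\in[N],\ \ x\in\Delta^N.\tag{1}$$
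Here $\partial_i$ is the gradient in $x_i$, and $|\cdot|$ is the Euclidean norm on $E^{\otimes k}$.

The factor $N^{-k}$ is the scaling that a smooth function of a weighted mean action has. For $D=2$, a function on joint actions has an extension in $\mathcal F_N(B)$ exactly when its $k$-fold differences in distinct agents are at most $2^kB_kN^{-k}$. In that case the multilinear extension will do.

We allow the mean field model to be any function $G$ of the mean actions, and set
$$\operatorname{err}(f,\tau)=\inf_G\ \max_{x\text{ a joint action}}|f(x)-G(\Pi_\tau x)|.$$
Let $T_N(B,\epsilon)$ be the least $M$ such that every $f\in\mathcal F_N(B)$ has a typing with at most $M$ types and error at most $\epsilon$. Our upper bounds use $G=f$, which is the approximation made in [8]. Our lower bounds hold for every $G$, because for joint actions $x,x'$,
$$\Pi_\tau x=\Pi_\tau x'\quad\Longrightarrow\quad\operatorname{err}(f,\tau)\ge\tfrac12|f(x)-f(x')|.\tag{2}$$

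### 3.1 Mean Field Approximation

Let $W_kf\in(E^N)^{\otimes k}$ be the array with entries $N^k\partial_{i_1}\cdots\partial_{i_k}f(0)$. The inner product on this tensor power averages over the $N^k$ index tuples, so (1) gives $\|W_kf\|\le B_k$.

Call a pair $(K,\delta)$ an *$\epsilon$-test* for $B$ if every $g\in C^\infty[0,1]$ with
$$g(0)=0,\qquad |g^{(k)}|\le2B_k\ \ (k\ge0),\qquad |g^{(k)}(0)|\le\delta B_k\ \ (1\le k\le K)$$
satisfies $|g(1)|\le\epsilon$. This notion concerns one variable and does not involve $N$.

**Lemma 1.** *Let $(K,\delta)$ be an $\epsilon$-test for $B$ and let $f\in\mathcal F_N(B)$. Suppose that a joint action $x$ has $|f(x)-f(\Pi_\tau x)|>\epsilon$, and let $\tau'$ be the split of $\tau$ by $x$. Then for some $1\le k\le K$,*
$$\big\|(\Pi_{\tau'}^{\otimes k}-\Pi_\tau^{\otimes k})W_kf\big\|>\delta B_k.\tag{3}$$
*Consequently $T_N(B,\epsilon)\le D^{K/\delta^2}$ for every $N$.*

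*Proof.* Put $g(t)=f(tx)-f(t\Pi_\tau x)$. Both segments lie in $\Delta^N$, since $\Delta$ is convex and contains $0$. By (1) and the chain rule, $|g^{(k)}|\le2B_k$. Since $g(0)=0$ and $|g(1)|>\epsilon$, some $k\le K$ has $|g^{(k)}(0)|>\delta B_k$. Now $\Pi_{\tau'}x=x$, so
$$g^{(k)}(0)=\big\langle W_kf,\ x^{\otimes k}-(\Pi_\tau x)^{\otimes k}\big\rangle=\big\langle(\Pi_{\tau'}^{\otimes k}-\Pi_\tau^{\otimes k})W_kf,\ x^{\otimes k}\big\rangle.$$
As $\|x^{\otimes k}\|=1$, this proves (3).

The two tensor powers are orthogonal projections with nested ranges. Hence, for every $W$,
$$\|(\Pi_{\tau'}^{\otimes k}-\Pi_\tau^{\otimes k})W\|^2=\|\Pi_{\tau'}^{\otimes k}W\|^2-\|\Pi_\tau^{\otimes k}W\|^2.\tag{4}$$
Start with one type, and keep splitting while a joint action with error above $\epsilon$ exists. The quantity $\sum_{k=1}^K\|\Pi_\tau^{\otimes k}W_kf\|^2/B_k^2$ stays in $[0,K]$ and rises by more than $\delta^2$ at each split. So the process stops after at most $K/\delta^2$ splits. ∎

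**Theorem 1.** *Let $B$ be a profile.*

*(a) If $B$ is quasi-analytic, then an $\epsilon$-test exists for every $\epsilon>0$, and hence $\sup_NT_N(B,\epsilon)<\infty$.*

*(b) If $B$ is not quasi-analytic, then for every $\eta\in(0,1)$ there is $\epsilon>0$ such that $T_N(B,\epsilon)>(1-\eta)N$ for all large $N$.*

*Proof.* (a) Suppose that no pair $(n,1/n)$ is an $\epsilon$-test, and let $g_n$ witness the failure. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence converges uniformly together with all derivatives. The limit $g$ satisfies the hypotheses of (DC1) and has $|g(1)|\ge\epsilon$, a contradiction. Lemma 1 completes the proof.

(b) Choose $\kappa>0$ so small that a Hamming ball of radius $\kappa N$ in $A^N$ has at most $(4/3)^{\eta N/2}$ points. A greedy choice gives a set $\mathcal V$ of joint actions with pairwise Hamming distances above $\kappa N$ and
$$|\mathcal V|\ge D^N(3/4)^{\eta N/2}.$$
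Distinct $v,v'\in\mathcal V$ have $\langle v,v'\rangle\le1-\kappa$, and so $\|v+v'\|^2\le4-2\kappa$.

Take $\varphi$ from (DC2) with $\beta=\kappa/4$, and put $\epsilon=\varphi(1)/3$. For $U\subseteq\mathcal V$ define
$$f_U(x)=\sum_{v\in U}\varphi(\langle x,v\rangle).$$
If some $x\in\Delta^N$ had both $\langle x,v\rangle$ and $\langle x,v'\rangle$ at least $1-\beta$, then $\|v+v'\|^2\ge4(1-\beta)^2>4-2\kappa$. So the summands have disjoint supports in $\Delta^N$. Each satisfies (1), and therefore $f_U\in\mathcal F_N(B)$. Moreover, $f_U$ equals $\varphi(1)$ on $U$ and $0$ on $\mathcal V\setminus U$.

A type with $n$ members has $\binom{n+D-1}{D-1}$ possible mean actions. This number is $D$ for $n=1$, and each further member multiplies it by at most $(D+1)/2\le3D/4$. So if $\tau$ has at most $(1-\eta)N$ types, then $\Pi_\tau$ takes at most $J=D^N(3/4)^{\eta N}$ values on joint actions.

If $\operatorname{err}(f_U,\tau)\le\epsilon$, then (2) shows that $\Pi_\tau v$ determines whether a point $v\in\mathcal V$ lies in $U$. Each such typing therefore serves at most $2^J$ sets $U$, and there are at most $N^N$ typings. Since $|\mathcal V|-J$ grows exponentially in $N$, we have $N^N2^J<2^{|\mathcal V|}$ for large $N$. Some $f_U$ is thus served by no such typing. ∎

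The threshold is narrow. The profile with $B_k/B_{k-1}=k\log(e+k)$ needs only boundedly many types, while the profile with $B_k/B_{k-1}=k\log^2(e+k)$ can need almost $N$. After multiplication by a constant, the functions in (b) obey any prescribed positive bounds on finitely many derivatives. So a Lipschitz gradient, the smoothness used in [8], does not by itself limit the number of types.

### 3.2 Analytic Q Functions

Now let $B_k=k!L^k$, and write $T(L,\epsilon)=\sup_NT_N(B,\epsilon)$. Theorems 2 and 3 together show that, for every $L>0$ and $D\ge2$,
$$\lim_{\epsilon\to0}\frac{\log\log T(L,\epsilon)}{\log(1/\epsilon)}=\frac2{\omega(L)}.\tag{5}$$
We first state two lemmas about functions of one variable. Both are proved in Appendix B.

**Lemma 2.** *The function $\omega$ is continuous on $(0,\infty)$. For $L>1$,*
$$(1-e^{-\pi/2})\,e^{-\pi L/2}\le\omega(L)\le\tfrac4\pi\,e^{-\pi(L-1)/2}.$$

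For $L>1$ the exponent in (5) therefore exceeds $2$ and lies between $0.3\,e^{\pi L/2}$ and $2.6\,e^{\pi L/2}$.

**Lemma 3.** *Let $L,\eta>0$. There are $\Lambda\in(0,L)$, $C\ge1$ and $\alpha\in(0,1]$ with $\alpha\le\omega(L)+\eta$ such that the following holds. For every small $\delta>0$ there is a smooth $\varphi:[-1,1]\to\mathbb R$ with $\varphi(0)=\varphi'(0)=0$ and*
$$|\varphi^{(k)}|\le Ck!\Lambda^k,\qquad|\varphi^{(k)}(0)|\le C\delta\,k!\Lambda^k\quad(k\ge0),\qquad\varphi(1)\ge\tfrac12\delta^\alpha.\tag{6}$$

**Theorem 2.** *As $\epsilon\to0$, the profile $k!L^k$ has $\epsilon$-tests with $K/\delta^2\le\epsilon^{-2/\omega(L)+o(1)}$. In particular, $\log T(L,\epsilon)\le\epsilon^{-2/\omega(L)+o(1)}$.*

*Proof.* Fix $\Lambda>\max(L,1)$ and put $q=L/\Lambda$. For $\delta\in(0,1)$ let $K=\lceil\log\delta/\log q\rceil$, so that $q^K\le\delta$. Let $g$ be as in the definition of a test.

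At every point of $[0,1]$, the Taylor series of $g$ converges within radius $1/L$ and agrees with $g$. These series extend $g$ holomorphically to $\{\operatorname{dist}(z,[0,1])<1/L\}$, and $|g|\le2/(1-q)$ on $\overline{\Omega_\Lambda}$. For $|z|=1/\Lambda$, the series at $0$ gives
$$|g(z)|\le\sum_{k\le K}\delta q^k+\sum_{k>K}2q^k\le\frac{3\delta}{1-q}.$$
By the two constants theorem, $|g(1)|\le3\delta^{\omega(\Lambda)}/(1-q)$.

Hence $\delta=((1-q)\epsilon/3)^{1/\omega(\Lambda)}$ gives an $\epsilon$-test with $K/\delta^2=O(\epsilon^{-2/\omega(\Lambda)}\log(1/\epsilon))$. Let $\Lambda$ decrease to $\max(L,1)$, and apply Lemmas 2 and 1. ∎

The proof above examines $f$ only along two rays from the centre. The next theorem shows that this costs nothing in the exponent.

**Theorem 3.** *As $\epsilon\to0$, $\ \log T(L,\epsilon)\ge\epsilon^{-2/\omega(L)+o(1)}$.*

*Proof.* Fix $\eta>0$ and take $\Lambda,C,\alpha$ from Lemma 3. For a large integer $m$ put
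$$\lambda=\log m,\qquad\delta=\frac1{\lambda\sqrt m},\qquad K=\Big\lceil\frac{\log m}{\log(L/\Lambda)}\Big\rceil,$$
and let $\varphi$ satisfy (6).

*Step 1: the function.* The agents are the $N=D^m$ words $i\in A^m$. For $l\le m$, let $v_l$ be the joint action in which each agent plays its $l$th letter, and write $v_l(i)\in E$ for the action of agent $i$. The $v_l$ are orthonormal. So the numbers $t_l(x)=\langle x,v_l\rangle$ satisfy
$$\sum_lt_l(x)^2\le1,\qquad\sum_l|t_l(x)|\le\sqrt m\qquad(x\in\Delta^N).\tag{7}$$

Let $H_k=\sum_lv_l^{\otimes k}$. Its entries are $\sum_lv_l(i_1)\otimes\dots\otimes v_l(i_k)$, and they have norm at most $m$. Let $Z_k$ keep the entries of $H_k$ whose norm exceeds $\lambda\sqrt m$, and be zero elsewhere. Both arrays are symmetric tensors. Define
$$F(x)=\sum_{l=1}^m\varphi(t_l(x))-\sum_{k=2}^K\frac{\varphi^{(k)}(0)}{k!}\,\langle Z_k,x^{\otimes k}\rangle.$$
The second sum removes the rare large derivatives of the first.

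*Step 2: large entries are rare.* Fix $i_1,\dots,i_{k-1}$ and choose $i_k$ uniformly. Then $H_k(i_1,\dots,i_k)$ is a sum of $m$ independent unit vectors of mean zero. Its norm has expectation at most $\sqrt m$, and it changes by at most $2$ when one letter of $i_k$ changes. By the bounded differences inequality [12], the norm exceeds $\lambda\sqrt m$ with probability at most $e^{-(\lambda-1)^2/2}$. Hence
$$\frac1N\sum_{i_k}|Z_k(i_1,\dots,i_k)|\le p:=m\,e^{-(\lambda-1)^2/2}.\tag{8}$$
The number $p$ decays faster than every power of $m$, while $K=O(\log m)$. So for large $m$,
$$pK\,(2\max(1,\Lambda))^K\le m^{-2}.\tag{9}$$

*Step 3: derivative bounds.* For $n\ge0$ and $I=(i_1,\dots,i_n)$, differentiation gives $N^n\partial_{i_1}\cdots\partial_{i_n}F(x)=X_1+X_2-X_3$, where
$$
\begin{aligned}
X_1&=\sum_l\big(\varphi^{(n)}(t_l(x))-\varphi^{(n)}(0)\big)\,v_l(i_1)\otimes\dots\otimes v_l(i_n),\\
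X_2&=\varphi^{(n)}(0)\,\big(H_n(I)-\mathbf 1_{n\le K}\,Z_n(I)\big),\\
X_3&=\sum_{k=\max(2,n+1)}^K\frac{\varphi^{(k)}(0)}{(k-n)!}\,\frac1{N^{k-n}}\sum_{i_{n+1},\dots,i_k}Z_k(i_1,\dots,i_k)[x_{i_{n+1}},\dots,x_{i_k}].
\end{aligned}
$$
The brackets denote contraction in the last $k-n$ factors, and $X_2=0$ for $n\le1$.

By Taylor's theorem, (6) and (7),
$$|X_1|\le C\delta\sqrt m\,(n+1)!\Lambda^{n+1}+C(n+2)!\Lambda^{n+2}.$$
Since $\delta\sqrt m\le1$ and $\Lambda<L$, this is $O(n!L^n)$ uniformly in $m$ and $n$.

For $n\le K$ we have $|X_2|\le C\delta\lambda\sqrt m\,n!\Lambda^n=Cn!\Lambda^n$. For $n>K$ we have $|X_2|\le Cm\,n!\Lambda^n\le Cn!L^n$, by the choice of $K$.

Finally, $k!/(k-n)!\le2^kn!$, so (8) and (9) give $|X_3|\le Cn!\Lambda^nm^{-2}$.

Hence $f=F/C_1$ satisfies (1) with $B_k=k!L^k$, for a constant $C_1$ independent of $m$. The bound on $X_3$ at $n=0$ also gives
$$\Big|F(x)-\sum_l\varphi(t_l(x))\Big|\le Cm^{-2}.\tag{10}$$

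*Step 4: a small typing misses some $v_l$.* Put $c=1/(24C\Lambda^2)$, and let $\tau$ be any typing with $M\le e^{cm}$ types. We use the entropy argument of [11]. For a distribution $\pi$ on $A$, Pinsker's inequality gives
$$\Big|\sum_a\pi(a)u(a)\Big|^2\le\|\pi-\mathrm{unif}\|_1^2\le2\,\mathrm{KL}(\pi\,\|\,\mathrm{unif}).$$
Apply this to the law of the $l$th letter of a uniform word, conditioned on the type of the word. It follows that $\|\Pi_\tau v_l\|^2$ is at most twice the mutual information between that letter and the type. The letters are independent, so these $m$ mutual informations sum to at most $\log M$. Hence some $l$ has $\|\Pi_\tau v_l\|^2\le2c$.

*Step 5: two joint actions with the same means.* Obtain $x'$ from $v_l$ by permuting the actions uniformly and independently within each type. Then $\Pi_\tau x'=\Pi_\tau v_l$ and $\mathbb Ex'=\Pi_\tau v_l$.

For a uniform permutation $\sigma$ of $n\ge2$ points and numbers $|b_{i,i'}|\le1$, Hoeffding's variance formula [9] gives
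$$\operatorname{Var}\sum_ib_{i,\sigma(i)}\le\frac1{n-1}\sum_{i,i'}b_{i,i'}^2\le2n.$$
Summing over the types shows that each $t_{l'}(x')$ has variance at most $2/N$. So for large $m$,
$$\mathbb E\sum_{l'}t_{l'}(x')^2\le\|\Pi_\tau v_l\|^2+2m/N\le3c.$$

Fix an outcome $x'$ for which the sum is at most $3c$. Then every $|t_{l'}(x')|$ is at most $1/(2\Lambda)$. In that range, (6) and the Taylor series at $0$ give $|\varphi(t)|\le2C\delta\Lambda^2t^2$. Therefore
$$\Big|\sum_{l'}\varphi(t_{l'}(x'))\Big|\le6C\Lambda^2c\,\delta=\frac\delta4,\qquad\text{while}\qquad\sum_{l'}\varphi(t_{l'}(v_l))=\varphi(1)\ge\frac{\delta^\alpha}2.$$
By (10) and $\alpha\le1$, we get $F(v_l)-F(x')\ge\delta^\alpha/5$ for large $m$. By (2), every typing with at most $e^{cm}$ types has
$$\operatorname{err}(f,\tau)\ge\frac{(\sqrt m\log m)^{-\alpha}}{10C_1}.$$

The largest $m$ for which the right side exceeds $\epsilon$ is $\epsilon^{-2/\alpha+o(1)}$, and for this $m$ we have $\log T(L,\epsilon)>cm$. Since $\alpha\le\omega(L)+\eta$ and $\eta$ is arbitrary, the theorem follows. ∎

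These lower bounds also affect decisions. Suppose that an agent chooses between the payoff $f$ and a constant payoff halfway between $f(v_l)$ and $f(x')$. Its best choices at the two joint actions differ, although the mean actions it sees are identical.

### 3.3 Type Update

We return to the stochastic game. A single typing must now serve all agents and states, and the $Q$ functions change during learning. We make two assumptions.

**Assumption 1**: For each agent $j$, state $s$ and action $b$, there are smooth functions $r^j_{s,b}$ and $P^j_{s,b,s'}$ on $\Delta^N$ that agree with $r^j(s,\cdot)$ and $P(s'|s,\cdot)$ at every joint action in which $j$ plays $b$. The function $r^j_{s,b}$ lies in $\mathcal F_N(B)$. So does $\sum_{s'}V(s')P^j_{s,b,s'}$, for every $V:\mathcal S\to[-1,1]$.

**Assumption 2**: The profile $B$ is quasi-analytic.

At step $t$ we are given a state $s_t$, a joint action $x_t$ and value estimates with $|V^j_t|\le1/(1-\gamma)$. All of these may be chosen adversarially. If agent $j$ plays $b$ in $x_t$, its target is
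$$Q^j_t=r^j_{s_t,b}+\gamma\sum_{s'}V^j_t(s')P^j_{s_t,b,s'}.$$
Step $t$ is a *mistake* for the current typing $\tau$ if
$$\frac1N\sum_j\big|Q^j_t(x_t)-Q^j_t(\Pi_\tau x_t)\big|>\frac\epsilon{1-\gamma}.\tag{11}$$

**Theorem 4.** *Under Assumptions 1 and 2, let $(K,\delta)$ be an $\epsilon$-test for $B$. Start with one type, and change the typing only by splitting it by $x_t$ at steps that are mistakes. Then the total number of splits is at most*
$$D|\mathcal S|^2K/\delta^2,$$
*whatever the number of agents and steps. For $B_k=k!L^k$ this gives at most $|\mathcal S|^2\epsilon^{-2/\omega(L)+o(1)}$ splits, and the exponent of $\epsilon$ cannot be improved.*

*Proof.* For a linear map $R$ on $(E^N)^{\otimes k}$ define
$$\Phi_k(R)=\frac1N\sum_{j,s,b}\Big[(1-\gamma)\|RW_kr^j_{s,b}\|^2+\gamma|\mathcal S|\sum_{s'}\|RW_kP^j_{s,b,s'}\|^2\Big].$$
Assumption 1 gives $\|\sum_{s'}V(s')W_kP^j_{s,b,s'}\|^2\le B_k^2$. Averaging over $V\in\{-1,1\}^{\mathcal S}$ yields $\sum_{s'}\|W_kP^j_{s,b,s'}\|^2\le B_k^2$. Hence the potential
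$$\Psi(\tau)=\sum_{k=1}^K\Phi_k(\Pi_\tau^{\otimes k})/B_k^2$$
lies in $[0,D|\mathcal S|^2K]$.

Consider a split from $\tau$ to $\tau'$ at step $t$. Let $\sigma_j$ be the sign of the $j$th difference in (11), and put
$$f=\frac{1-\gamma}N\sum_j\sigma_jQ^j_t.$$
The class $\mathcal F_N(B)$ is convex and closed under negation, so it contains $f$. By (11), $f(x_t)-f(\Pi_\tau x_t)>\epsilon$. Lemma 1 supplies $k\le K$ for which $R=\Pi_{\tau'}^{\otimes k}-\Pi_\tau^{\otimes k}$ satisfies
$$\delta^2B_k^2<\|RW_kf\|^2\le\Phi_k(R)=\Phi_k(\Pi_{\tau'}^{\otimes k})-\Phi_k(\Pi_\tau^{\otimes k}).$$
The second inequality uses convexity of the squared norm and the Cauchy–Schwarz inequality in $s'$. The equality is (4). By (4), no other term of $\Psi$ decreases. Thus every split raises $\Psi$ by more than $\delta^2$, which proves the bound. Theorem 2 gives the analytic case.

For optimality, take one state, $\gamma=0$, and the function of Theorem 3 as a common reward. Present mistakes and split until none is left. The final typing has error at most $\epsilon$, so it has at least $\exp(\epsilon^{-2/\omega(L)+o(1)})$ types. Each split multiplies the number of types by at most $D$, and the claim follows. ∎

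In any game satisfying the assumptions, splitting until no mistake is possible produces one typing that is accurate for all states, joint actions and admissible value estimates at once. This covers the $Q$ functions of every stationary joint policy, including the Nash $Q$ functions.

The average over agents in (11) cannot be replaced by a maximum. Take $D=2$, let $v_1,\dots,v_N$ be the rows of a Hadamard matrix, and give agent $j$ the reward $\langle x,v_j\rangle$. With $M$ nonempty types, $\sum_j\|\Pi_\tau v_j\|^2=M$. So if $M\le N/2$, some agent $j$ has error $1-\|\Pi_\tau v_j\|^2\ge1/2$ at the joint action $v_j$.

## 4 Implementation

For unknown types, the algorithm of [8] stores the most recent joint actions and clusters the agents by K-means. Theorem 4 suggests storing instead the joint actions at which the mean field prediction failed.

**Algorithm 1: Splitting types at mistakes**

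1. Start with an empty buffer of joint actions.
2. Give two agents the same type when they act identically in every stored joint action. Call this typing $\tau$.
3. Observe $s_t$ and $x_t$. Evaluate $Q^j_t(x_t)$ and $Q^j_t(\Pi_\tau x_t)$ for each agent $j$.
4. If (11) holds, add $x_t$ to the buffer.
5. Return to line 2.

The algorithm uses no derivatives and does not need to know $B$. By Theorem 4, its number of mistakes, which is also the length of its buffer, is bounded independently of $N$.

Line 3 requires a model or a simulator. If the extensions are multilinear in the actions of the other agents, then $Q^j_t(\Pi_\tau x_t)$ is the expected target when each of them draws independently from the mean action of its type. It can therefore be estimated by sampling.

Suppose that the left side of (11) is estimated to within $\epsilon/(1-\gamma)$, and that we split when the estimate exceeds $2\epsilon/(1-\gamma)$. Every split then occurs at a true mistake, so Theorem 4 still applies. At all other steps the average error is at most $3\epsilon/(1-\gamma)$.

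## 5 Conclusion

We determined when smoothness alone justifies a multi type mean field approximation. Quasi-analytic influence bounds always allow a number of types independent of the population, and every other profile can force almost one type per agent. For analytic bounds, the exponent in the number of types is $2/\omega(L)$, and splitting at mistakes attains it.

One limitation is that these are worst-case results over functions and joint actions. The counts are very large at high accuracy, and a particular game may need far fewer types. Theorem 4 controls the error of the learning targets; it does not assert that $Q$-learning converges, and we have not tested Algorithm 1 experimentally. It remains open to find the optimal dependence on the number of states, and the rates for quasi-analytic profiles that are not analytic.

## Appendix A: Illustrative Example

The spin game of [8] shows what a split does. An agent has four neighbours. Spinning up pays $-2$ if neighbours 3 and 4 both spin up. Otherwise it pays $2$ if neighbours 1 and 2 both spin up, and $0$ in the remaining cases. In terms of the probabilities $p_i$ of spinning up, the multilinear extension is
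$$f=2p_1p_2(1-p_3p_4)-2p_3p_4.$$

The two configurations studied in [8] are $(1,1,0,0)$ and $(0,0,1,1)$, with values $2$ and $-2$. With one type, both are replaced by $(\frac12,\frac12,\frac12,\frac12)$, where $f=-\frac18$. For $\epsilon=1$, whichever configuration appears first is a mistake. Splitting by it gives the types $\{1,2\}$ and $\{3,4\}$, which are the types assigned by hand in [8]. After this one split, both configurations are predicted exactly.

## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* We rescale by $L$. For $L\ge1$ let
$$U_L=\{z:\ \operatorname{dist}(z,[0,L])<1,\ |z|>1\}.$$
Its boundary consists of the right unit half circle $\Gamma$, two horizontal segments, and the cap $\{L+e^{i\theta}:|\theta|\le\pi/2\}$. Let $h_L$ be the harmonic measure of $\Gamma$ in $U_L$. Then $\omega(L)=h_L(L)$ for $L>1$.

Let $1\le L<L'<L+2/5$. A point $z=L+e^{i\theta}$ of the cap is at distance $L'-L$ from $\zeta=L'+e^{i\theta}$. Since $|\zeta|\ge\sqrt2$, the disc of radius $2/5$ about $\zeta$ misses $\Gamma$. Also, $U_{L'}$ lies on one side of its tangent line at $\zeta$. Comparison with the harmonic measure of the curved side of a half disc gives
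$$h_{L'}(z)\le\tfrac4\pi\arctan\big(\tfrac52|z-\zeta|\big)\le4(L'-L).$$
On the rest of $\partial U_L$, the functions $h_L$ and $h_{L'}$ have the same boundary values. The maximum principle now gives $0\le h_{L'}-h_L\le4(L'-L)$ on $U_L$. Since each $h_L$ is continuous, $\omega$ is continuous on $(1,\infty)$. For $1<L<2$ we have $\omega(L)\ge h_1(L)$, and $h_1(L)\to1$ as $L\downarrow1$. This gives continuity at $1$.

For the upper bound, compare $h_L$ on $U_L\cap\{\operatorname{Re}z>1\}$ with the harmonic measure of the end of the half strip $\{\operatorname{Re}z>1,\ |\operatorname{Im}z|<1\}$. At the point $L$, the latter equals
$$\tfrac4\pi\arctan e^{-\pi(L-1)/2}\le\tfrac4\pi e^{-\pi(L-1)/2}.$$

For the lower bound, consider the harmonic function
$$w(x+iy)=e^{-\pi x/2}\cos(\pi y/2)-e^{-\pi(L+1)/2}.$$
It is at most $1$ on $\Gamma$ and negative on the two segments. On the cap, write $\xi=\cos\theta\in[0,1]$. Then $\cos(\pi y/2)\le1-y^2=\xi^2$ and $\xi^2e^{-\pi\xi/2}\le e^{-\pi/2}$, so $w\le0$ there. Hence $\omega(L)\ge w(L)=(1-e^{-\pi/2})e^{-\pi L/2}$. ∎

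*Proof of Lemma 3.* For $L\le1$ take $\Lambda=L/2$, $C=\Lambda^{-2}$, $\alpha=1$ and $\varphi(t)=\delta t^2$.

For $L>1$, use Lemma 2 to choose $1<\Lambda_0<\Lambda<L$ such that $\alpha:=\omega(\Lambda_0)\le\omega(L)+\eta$. Note that $\alpha<1$. Let $h$, $\Gamma_0$ and $\Gamma_1$ belong to $\Omega=\Omega_{\Lambda_0}$. This domain is simply connected, so $h$ has a harmonic conjugate $\tilde h$ with $\tilde h(1)=0$. The holomorphic function
$$g=\exp\big((h+i\tilde h)\log\delta\big)$$
satisfies $|g|\le1$ and $g(1)=\delta^\alpha$. Its boundary values have modulus $\delta$ almost everywhere on $\Gamma_1$.

With $\partial\Omega$ positively oriented, define
$$\psi(z)=\frac1{2\pi i}\int_{\Gamma_0}\frac{g(\zeta)}{\zeta-z}\,d\zeta.$$
In what follows, implied constants do not depend on $\delta$.

Every point of $\Gamma_0$ is at distance $1/\Lambda_0$ from $[-1,1]$. So $\psi$ is holomorphic and $O(1)$ on a neighbourhood of $\{\operatorname{dist}(z,[-1,1])\le1/\Lambda\}$.

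The same integral taken over $\Gamma_1$ is $O(\delta)$ at points whose distance from $\Gamma_1$ is bounded below. The disc $|z|\le1/\Lambda$ lies outside $\overline\Omega$, and the point $1$ lies in $\Omega$. Cauchy's formula therefore gives
$$\psi(z)=O(\delta)\quad\text{for }|z|\le1/\Lambda,\qquad\qquad\psi(1)=\delta^\alpha+O(\delta).$$

Put $\varphi(t)=\operatorname{Re}\big(\psi(t)-\psi(0)-\psi'(0)t\big)$. Then $\varphi(0)=\varphi'(0)=0$, and Cauchy's estimates on discs of radius $1/\Lambda$ give both derivative bounds in (6). Finally, $\varphi(1)=\delta^\alpha+O(\delta)$. This is at least $\delta^\alpha/2$ for small $\delta$, because $\alpha<1$. ∎
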